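# Learnable Distribution Classes are (ε, δ)-Privately Learnable: A Proof by Sorting (countable and standard Borel domains)

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Write $\Delta(\mathcal X)$ for the probability distributions on a domain $\mathcal X$, and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ for total variation distance. A randomized algorithm $A$ is *$(\varepsilon,\delta)$-differentially private* (DP) if $\Pr[A(S')\in E]\le e^{\varepsilon}\Pr[A(S)\in E]+\delta$ for all events $E$ and all datasets $S,S'$ that differ in one entry.

**Definition 1.1.** An *$(\alpha,\beta)$-learner* for a class $\mathcal Q\subseteq\Delta(\mathcal X)$ is a possibly randomized map $L:\mathcal X^m\to\Delta(\mathcal X)$ such that

$$\Pr_{S\sim p^m}[\mathrm{TV}(L(S),p)\ge\alpha]\le\beta\qquad\text{for every }p\in\mathcal Q.$$

The class is *learnable with sample complexity* $m(\cdot,\cdot)$ if, for all $\alpha,\beta>0$, it has such a learner on $m(\alpha,\beta)$ points.

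The conjecture that every learnable class has DP learners is due to Ashtiani [Ash22]. Its analogue for a single fixed accuracy is false [BKMS24]. The conjecture itself was proved by Afzali, Ashtiani, Bie, Kamath, Liu, Mouzakis, and Singhal [AAB⁺26], and the note [Note] gives a short version for countable domains. Both proofs rest on two tools: a simultaneous coupling of all distributions the learner might output, and a private mechanism for releasing a mode.

The proof below keeps their outer reduction through synthetic data but needs neither tool. It sorts the probabilities that several hypotheses give to each synthetic dataset, and samples from an explicit function of the sorted list. Its only outside ingredients are Hoeffding's inequality and the bound $\mathrm{TV}(q^\ell,p^\ell)\le\ell\,\mathrm{TV}(q,p)$.

Throughout, $\alpha,\varepsilon>0$ and $\beta,\delta\in(0,1)$, and

$$t:=\left\lceil 16\ln\frac4\beta+\frac2\varepsilon\ln\frac{24}{\beta\delta}\right\rceil .$$

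**Theorem 1.2.** *If $\mathcal X$ is countable and $\mathcal Q\subseteq\Delta(\mathcal X)$ is learnable with sample complexity $m$, then $\mathcal Q$ has an $(\varepsilon,\delta)$-DP $(\alpha,\beta)$-learner on*

$$n=3t\cdot m\!\left(\frac{\beta}{64\,m(\alpha,\beta/4)},\frac1{16}\right)$$

*points.*

In the usual range $\varepsilon\le1$ we have $t=O\big(\frac1\varepsilon\log\frac2{\beta\delta}\big)$. This is therefore the theorem of [Note], with the same sample complexity. In particular, $m=\mathrm{poly}(\frac1\alpha,\log\frac1\beta)$ gives $n=\mathrm{poly}(\frac1\alpha,\frac1\beta,\frac1\varepsilon,\log\frac1\delta)$.

A short addendum, not needed for Theorem 1.2, covers the more general setting of [AAB⁺26].

**Theorem 1.3.** *Let $\mathcal X$ be a standard Borel space, and let $\mathcal Q$ be learnable by measurable learners with sample complexity $m$. Then the conclusion of Theorem 1.2 holds. It also holds with*

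$$n=3t\cdot m\!\left(\frac{1}{512\,m(\alpha/3,1/32)},\frac1{16}\right).$$

For $\varepsilon<1$, the bound stated in [AAB⁺26] is this same value of $m$ times $O(\frac1\varepsilon\log\frac4\beta\log\frac4\delta)$. Theorem 1.3 replaces the product of the two logarithms by their sum.

## 2 Making a distribution learner private by sorting

---

**Algorithm 1** Private learner $A$

**Input:** A dataset $S\in\mathcal X^{3tb}$. Non-private learners $L_0$ on $b$ points and $L_1$ on $\ell$ points. An arbitrary $z_0\in\mathcal X^\ell$, fixed in advance.

**Output:** A distribution on $\mathcal X$.

1. Cut $S$ into blocks $S_1,\dots,S_{3t}$ of size $b$. Put $q_i:=L_0(S_i)$ and $Q_i:=q_i^\ell$.
2. For each $z\in\mathcal X^\ell$, sort the numbers $Q_i(z)$ as $Q_{(1)}(z)\le\dots\le Q_{(3t)}(z)$, and put
$$f(z):=\max_{0\le j\le t}\ e^{-\varepsilon j/2}\,Q_{(t+j)}(z).$$
3. Draw $Z\in\mathcal X^\ell$ with probability proportional to $w:=f+\frac\beta4\mathbf 1_{z_0}$.
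4. **return** $L_1(Z)$.

---

### 2.1 Approach

Most of the $Q_i$ will be close to $p^\ell$. The function $f$ stays in the middle third of the sorted list, so it is close to $p^\ell$ too. Changing one record moves each rank by at most one place, and the discount turns that shift into a factor $e^{\varepsilon/2}$. The extra weight at $z_0$ keeps the normalizing constant away from zero.

The two lemmas below make this precise. In both, $Q_1,\dots,Q_{3t}$ are any nonnegative functions of total mass at most $1$ on a countable set, and $f$ is defined by Step 2. We write $f(E)=\sum_{z\in E}f(z)$. From the definition,

$$Q_{(t)}\le f\le Q_{(2t)}\le\frac1t\sum_{i=1}^{3t}Q_i, \tag{1}$$

where the last inequality holds because at least $t$ of the values are at least $Q_{(2t)}$. In particular, $Q_{(2t)}$ has total mass at most $3$.

**Lemma 2.1 (Accuracy).** *Let $P$ be a distribution. If $\|Q_i-P\|_1\le\theta$ for all but at most $t/2$ indices $i$, then $\|f-P\|_1\le6\theta$.*

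*Proof.* Let $G$ be the set of indices with $\|Q_i-P\|_1\le\theta$, and fix $z$. By (1), at least $t$ of the values $Q_i(z)$ are at most $f(z)$, and at least $t$ are at least $f(z)$. On whichever side of $f(z)$ the number $P(z)$ lies, the $t$ values on the other side are at least as far from $P(z)$ as $f(z)$ is. At least $t/2$ of them have their index in $G$, so

$$\frac t2\,|f(z)-P(z)|\le\sum_{i\in G}|Q_i(z)-P(z)|.$$

Summing over $z$ gives $\frac t2\|f-P\|_1\le3t\theta$. $\square$

**Lemma 2.2 (Stability).** *If replacing one of the $Q_i$ turns $f$ into $f'$, then for every set $E$,*

$$f'(E)\le e^{\varepsilon/2}f(E)+3e^{-\varepsilon t/2}.$$

*Proof.* Replacing one number in a list leaves at least $r$ of its $r+1$ smallest entries in the list. Thus $Q'_{(r)}\le Q_{(r+1)}$ for $r<3t$. Each term with $j<t$ in the definition of $f'$ is therefore at most $e^{\varepsilon/2}$ times the term $j+1$ in the definition of $f$. Only the term $j=t$ is left over, so

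$$f'\le e^{\varepsilon/2}f+e^{-\varepsilon t/2}Q'_{(2t)}.$$

Sum over $E$ and use that $Q'_{(2t)}$ has mass at most $3$. $\square$

### 2.2 Proof of the main result

*Proof of Theorem 1.2.* Run Algorithm 1 with the following choices:

- $L_1$ is an $(\alpha,\beta/4)$-learner on $\ell:=m(\alpha,\beta/4)$ points.
- $L_0$ is an $(\eta,1/16)$-learner on $b:=m(\eta,1/16)$ points, where $\eta:=\beta/(64\ell)$.

Let $W$ be the total mass of $w$. By (1), $\beta/4\le W<\infty$ on every input. Let $\pi:=w/W$ be the distribution from which $Z$ is drawn.

**Accuracy.** Let $S\sim p^n$ with $p\in\mathcal Q$, and call $i$ *good* if $\mathrm{TV}(q_i,p)<\eta$. The indices are good independently, each with probability at least $15/16$. By Hoeffding's inequality,

$$\Pr[\text{more than }t/2\text{ indices are not good}]\le e^{-6t(1/6-1/16)^2}\le e^{-t/16}\le\beta/4. \tag{2}$$

Fix any $q_1,\dots,q_{3t}$ outside this event. Good indices satisfy $\|Q_i-p^\ell\|_1\le2\ell\eta=\beta/32$, so Lemma 2.1 gives

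$$\|w-p^\ell\|_1\le\frac{6\beta}{32}+\frac\beta4\le\frac\beta2.$$

Normalizing moves $w$ by $\|\pi-w\|_1=|1-W|\le\|w-p^\ell\|_1$, so $\mathrm{TV}(\pi,p^\ell)\le\beta/2$. Since $L_1$ fails with probability at most $\beta/4$ under $p^\ell$, it fails with probability at most $3\beta/4$ under $\pi$. Adding (2) gives total failure probability at most $\beta$.

**Privacy.** Fix the coins of $L_0$, if any, since averaging over them preserves the DP inequality. Let $S,S'$ differ in one entry, and use primes for the run on $S'$. At most one $Q_i$ changes. With $\tau:=3e^{-\varepsilon t/2}$, Lemma 2.2, applied in both directions, gives

$$w'(E)\le e^{\varepsilon/2}w(E)+\tau\qquad\text{and}\qquad W\le e^{\varepsilon/2}W'+\tau .$$

Divide both inequalities by $W'\ge\beta/4$ and substitute the second into the first:

$$\pi'(E)\le e^{\varepsilon/2}\,\pi(E)\,\frac W{W'}+\frac{4\tau}\beta\le e^{\varepsilon}\pi(E)+\big(e^{\varepsilon/2}+1\big)\frac{4\tau}\beta .$$

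The last term is at most $\frac{24}\beta e^{-\varepsilon(t-1)/2}$, which is at most $\delta$ by the choice of $t$. Hence $Z$ is $(\varepsilon,\delta)$-DP, and so is its post-processing $L_1(Z)$. $\square$

### 2.3 General domains and small failure probability

*Proof of Theorem 1.3.* **The domain.** Apply Step 2 to the densities of the $Q_i$ with respect to $\mu:=\sum_iQ_i$. Let $f$ be the measure whose $\mu$-density is the result, and read $\mathbf 1_{z_0}$ as a point mass.

Step 2 commutes with multiplying all the values $Q_i(z)$ by a common nonnegative number. By the chain rule for densities, any other finite measure dominating the $Q_i$ therefore gives the same $f$. We may use $\mu+P$ in Lemma 2.1 and $\mu+\mu'$ in Lemma 2.2. Both lemmas, and then Section 2.2, hold with integrals in place of sums.

To see that the algorithm is measurable, fix a refining sequence of finite partitions that generates the Borel sets of $\mathcal X^\ell$. Let $C_r(z)$ be the cell containing $z$ in the $r$-th partition. By martingale convergence, $\limsup_r Q_i(C_r(z))/\mu(C_r(z))$, with $0/0:=0$, is a version of $dQ_i/d\mu$. It is jointly measurable in $(Q_1,\dots,Q_{3t},z)$, so $\pi$ is a Markov kernel.

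**The second bound.** Now let $L_1$ be an $(\alpha/3,1/32)$-learner on $\ell:=m(\alpha/3,1/32)$ points. Put $\eta:=1/(512\ell)$, and choose $L_0$ and $b$ from $\eta$ as before. We may treat $L_1$ as deterministic. Otherwise, append an independent uniform seed in $[0,1]$ to every synthetic dataset, which changes no TV distance.

Change Step 1 by letting $Q_i$ be the restriction of $q_i^\ell$, without renormalizing, to

$$K_i:=\Big\{z:\ \Pr_{z'\sim q_i^\ell}\big[\mathrm{TV}(L_1(z),L_1(z'))<2\alpha/3\big]>\tfrac12\Big\}.$$

Membership in $K_i$ is measurable in $(q_i,z)$, because TV is a supremum over a countable algebra. Each $Q_i$ still depends only on block $i$ and has mass at most $1$, so the privacy proof is unchanged.

For accuracy, let $T:=\{z:\mathrm{TV}(L_1(z),p)<\alpha/3\}$, so that $p^\ell(T)\ge31/32$. If $i$ is good, then $q_i^\ell(T)\ge31/32-\ell\eta>1/2$. The triangle inequality then gives

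$$T\ \subseteq\ K_i\ \subseteq\ \{z:\mathrm{TV}(L_1(z),p)<\alpha\},$$

where the second inclusion uses that two events of probability above $1/2$ intersect. Suppose the event in (2) does not occur.

- By the first inclusion, good indices satisfy $\|Q_i-p^\ell\|_1\le2\ell\eta+\frac1{32}\le\frac1{12}$. By Lemma 2.1, $f$ has mass at least $1/2$.
- By (1), wherever $f$ has positive density, so do at least $t$ of the $Q_i$, and one of these has a good index. By the second inclusion, $f$ gives no mass to datasets on which $L_1$ has error at least $\alpha$.

Only the added weight at $z_0$ can cause a failure, and it accounts for probability at most $(\beta/4)/(1/2)=\beta/2$. With (2), the total is below $\beta$. $\square$

## 3 Discussion

The outer reduction is that of [AAB⁺26] and [Note]: learn on blocks, release one synthetic dataset, and learn again. The choices of $\ell$, $\eta$ and $b$ are also theirs, and the block structure is subsample-and-aggregate [NRS07].

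The difference lies in how the synthetic dataset is released. Following [GKM21, KKMV23], those proofs use the coupling of Angel and Spinka [AS19] to make samples from nearby distributions coincide. They compare these samples with an auxiliary sample from $p^\ell$, and then invoke the stability-based mode [Vad17]. On general domains, [AAB⁺26] also builds a consistent family of Poisson couplings and applies Kolmogorov's extension theorem. Here Lemmas 2.1 and 2.2 replace all of this. The agnostic results of [AAB⁺26] are not addressed, and no claim is made about running time.

The pieces of Algorithm 1 have precedents. The discounted maximum is modelled on the smooth sensitivity of the median [NRS07], which also relies on ranks moving by one place. The normalization step is the usual analysis of the exponential mechanism [MT07], and normalized envelopes of densities appear in the extension theorem of Borgs, Chayes, Smith, and Zadik [BCSZ18]. Vyas, Kakade, and Barak [VKB23] sample from the pointwise minimum of models trained on disjoint data, for copyright protection. Amin et al. [Ami⁺25] take coordinatewise medians of logits and obtain a data-dependent privacy guarantee. The sets $K_i$ adapt the standard majority rule for boosting confidence.

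The closest privacy argument is the truncated exponential mechanism of Dharangutte and Sanyal [DS26] for PAC learning. It averages pointwise minima of output distributions over subsamples with geometric weights, and likewise charges an unmatched last term to $\delta$. The point of the present proof is that the middle order statistics of $q_1^\ell,\dots,q_{3t}^\ell$ supply this kind of stability together with closeness to $p^\ell$, which is all the reduction needs.

## References

- [AAB⁺26] Mohammad Afzali, Hassan Ashtiani, Alex Bie, Gautam Kamath, Peihan Liu, Argyris Mouzakis, and Vikrant Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.
- [Ami⁺25] Kareem Amin et al. Clustering and median aggregation improve differentially private inference. arXiv:2506.04566, 2025.
- [AS19] Omer Angel and Yinon Spinka. Pairwise optimal coupling of multiple random variables. Preprint, 2019.
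- [Ash22] Hassan Ashtiani. Private learning of Gaussians and their mixtures. Talk at the Fields Institute, July 2022.
- [BCSZ18] Christian Borgs, Jennifer Chayes, Adam Smith, and Ilias Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.
- [BKMS24] Mark Bun, Gautam Kamath, Argyris Mouzakis, and Vikrant Singhal. Not all learnable distribution classes are privately learnable. In *ALT*, 2024.
- [DS26] Prathamesh Dharangutte and Amartya Sanyal. The sample complexity of private PAC learning. arXiv:2612.50950.
- [GKM21] Badih Ghazi, Ravi Kumar, and Pasin Manurangsi. User-level differentially private learning via correlated sampling. In *NeurIPS*, 2021.
- [KKMV23] Alkis Kalavasis, Amin Karbasi, Shay Moran, and Grigoris Velegkas. Statistical indistinguishability of learning algorithms. In *ICML*, 2023.
- [MT07] Frank McSherry and Kunal Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.
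- [Note] Actually, all learnable classes are privately learnable (self-contained countable case). Manuscript.
- [NRS07] Kobbi Nissim, Sofya Raskhodnikova, and Adam Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007.
- [Vad17] Salil Vadhan. The complexity of differential privacy. In *Tutorials on the Foundations of Cryptography*, 2017.
- [VKB23] Nikhil Vyas, Sham Kakade, and Boaz Barak. On provable copyright protection for generative models. In *ICML*, 2023.
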